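\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Symmetry-Breaking Descent with a Dimension-Free Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $W$ be an arbitrary measurable cost on signals with $N$ parameters in $[0,1]$. Suppose that $W$ is available only as a black box and is invariant under a group that permutes the parameters in orbits of size at least $m$. We show that the symmetry alone makes descent possible.

Starting from a uniformly random signal, $O(\eps^{-2}\log(1/\eps))$ one-bit queries lower the cost to any fixed quantile, with any fixed probability below one, while changing no parameter by more than $\eps$. This holds as soon as $\log m\gtrsim\eps^{-1}\log(1/\eps)$. The number of queries depends neither on $N$ nor on $W$. For translation groups, both the number of queries and the condition on $\log m$ are optimal up to the factor $\log(1/\eps)$. The result is an algorithmic counterpart of the Kahn--Kalai--Linial theorem.

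For Gaussian signals and translation groups we find the exact trade-off. The smallest $\ell_p$ deformation that $q$ queries can guarantee has order $N^{1/p}/\sqrt q+1/\sqrt{\log 2m}$ for $2<p<\infty$, while for $p=2$ the symmetry gives no gain. We also treat smooth Gaussian fields with a continuous symmetry group. All the upper bounds come from a slowed-down form of rejection sampling.
\end{abstract}

\tableofcontents

\section{Introduction}

Task costs such as an error rate, or the decision of a trained classifier, are discontinuous and provide no gradients. Often their only known structure is a symmetry, for example invariance under translations of the input. Osipov~\cite{osipov} proposed to reduce such a cost at test time by a small local deformation of the signal, with a sign test to choose between two opposite directions. The analysis in~\cite{osipov} assumes a locally flat decision boundary, or a smooth proxy for the cost whose gradient is known.

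We study the question behind that proposal without regularity assumptions: \emph{does invariance by itself allow a black-box cost to be lowered by a very small deformation, and how many evaluations does this take?}

The answer cannot be positive for every signal, since an invariant cost may be constant on a large ball. We show that it is positive for typical signals.

\medskip

The problem has three ingredients:
\begin{itemize}
\item a random signal with $N$ independent parameters, uniform or Gaussian;
\item a measurable cost $W$, invariant under a group $G$ that preserves the law of the signal;
\item an oracle that tells whether a given signal has cost at most a target level $w$.
\end{itemize}
Without symmetry the cost may depend on one pixel, and then no uniformly small deformation helps. With symmetry, influence inequalities show that a small deformation exists, but they do not say how to find it. One might expect the search to need a number of queries that grows with $N$, as estimating a gradient does. Our main result is that it does not.

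\paragraph{Main mechanism.}
Rejection sampling draws fresh signals and jumps to the first one with low cost. We slow this procedure down. In each round we draw a path from the current signal to a fresh one and test a random point of the path. We then take one short step, forward if the test succeeds and backward otherwise. A telescoping identity shows that the process stops at an exact sample from the low-cost region.

The total displacement is a drift plus a noise term. The drift is an equivariant vector field, and hypercontractivity forces it to be small in every coordinate. After $q$ rounds the noise has size $q^{-1/2}$ in a typical coordinate. It is much larger in a few coordinates when $N$ is large. By reversing time we show that these excesses are almost independent of the output, so they can be cut off.

\section{Results Overview}

Fix a target quantile and a failure probability.
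\begin{itemize}
\item For uniform parameters, $O(\eps^{-2}\log(1/\eps))$ queries give descent by a deformation of sup norm $\eps$, provided that $\log m\gtrsim\eps^{-1}\log(1/\eps)$ (Theorem~\ref{thm:cube}).
\item For Gaussian parameters and any norm, the isoperimetric radius is attained, up to a constant, with a number of queries of the order of the Dvoretzky dimension of the norm. Symmetry reduces the radius by a further factor $\sqrt{\log m}$ in $\ell_p$ for $2<p\le\infty$. A similar gain holds for smooth fields on homogeneous manifolds (Theorem~\ref{thm:gauss}).
\item For translation groups we prove lower bounds (Theorem~\ref{thm:lower}). They match the first result up to $\log(1/\eps)$. They match the second up to constants for $2\le p<\infty$ (Corollary~\ref{cor:exact}).
\end{itemize}
The algorithms are explicit, and they are not told what the group is.

\section{Related Work}

\paragraph{Influences and symmetry.}
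The logarithmic gain from symmetry goes back to Kahn, Kalai and Linial~\cite{kkl}; see also~\cite{bkkkl,fk}. Keller, Mossel and Sen~\cite{kms} proved Gaussian versions, including an isoperimetric inequality for sup-norm enlargements of transitive sets. Austin~\cite{austin} showed that sup-norm concentration on the cube can fail only through dependence on few coordinates. The \emph{existence} of small deformations belongs to this line of work. Our Lemma~\ref{lem:spread} is its standard hypercontractive step. The covering argument for continuous groups is adapted from Chatterjee's work on superconcentration~\cite{chatterjee}.

\paragraph{Computational concentration of measure.}
Mahloujifar and Mahmoody~\cite{mm} studied when a nearby point of a large set can be found with a membership oracle. Etesami, Mahloujifar and Mahmoody~\cite{emm} obtained the optimal Hamming radius for product measures. Beigi, Etesami, Mahmoody and Najafi~\cite{bemn} obtained the optimal Euclidean radius for Gaussian measure. These algorithms use a number of queries polynomial in $N$, and their guarantees do not improve under symmetry.

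\paragraph{Adversarial robustness.}
Isoperimetric limits on robustness appear in~\cite{fawzi,shafahi}. For general classifiers on the cube, the sup-norm radius does not tend to zero with the dimension. Singla et al.~\cite{singla} showed that shift invariance can reduce robustness in specific models, and Daniely and Mehalel~\cite{dm} treat random convolutional networks. Hard-label attacks such as~\cite{hsj} estimate a boundary normal by sign tests, and their analysis needs a smooth boundary.

\paragraph{Our contribution.}
To our knowledge, the exact sampler of Lemma~\ref{lem:exact}, the time-reversal argument of Lemma~\ref{lem:trim}, and the resulting query bounds are new. The Gaussian path is the rotation of Maurey and Pisier~\cite{pisier}, which is also used in elliptical slice sampling~\cite{ess}. Lemma~\ref{lem:trim} uses Lindeberg's replacement method and the tensorization of maximal correlation~\cite{wits}.

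\section{Analytic Framework}

We first describe the signals we have in mind, and then fix the formal model.

\subsection{Geometric Setup}
\label{sec:setup}

A signal $S_x\in H^s(M)$ on a closed manifold $M$ is described by a parameter $x\in\R^N$. There are three basic examples.

\paragraph{Pixels and splines.}
Let $M=(\R/\Lambda\Z)^d$ with $\Lambda$ an integer, and let $S_x=\sum_z x_zB(\cdot-z)$. Here $z$ runs over the integer points and $B$ is a smooth bump. Integer translations permute the parameters in one orbit of size $\Lambda^d$. We have $\|S_y-S_x\|_{C^k}\le K_k\|y-x\|_\infty$, with $K_k$ independent of $\Lambda$.

\paragraph{Warped templates.}
On the same torus let $S_x=\sum_zB(\cdot-z-x_z/8)$, where $x_z\in[0,1]^d$ and $B$ is supported in $[-\frac18,\frac18]^d$. Take a smooth cutoff $\chi$ that equals $1$ on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. Set
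\[
\phi=\tfrac18\sum_z(y_z-x_z)\,\chi(\cdot-z),\qquad A_\phi=\sum_i\phi_i\,\partial_i .
\]
The time-one flow of $A_\phi$ translates each bump rigidly and carries $S_x$ to $S_y$. Moreover $\|\phi\|_{C^k}\le K_k\|y-x\|_\infty$. In this model our algorithm outputs a Lie-flow deformation of the kind used in~\cite{osipov}. For general signals, changes of amplitude must be allowed, because no diffeomorphism changes the invariant cost $\max S$.

\paragraph{Homogeneous Gaussian fields.}
Let a compact group $G$ act transitively by isometries on $M$, with $\dim M\ge1$. Consider a nondegenerate invariant centered Gaussian law on a finite-dimensional invariant space of smooth functions, normalized by $\E S(z)^2=1$. Then $S_x(z)=\langle x,k_z\rangle$ with $x$ standard Gaussian. The group acts orthogonally on $x$, and $k_{gz}=gk_z$.

\subsection{Technical Specification}

\paragraph{Signal space.}
The input $X$ has law $\nu$, which is either the uniform measure on $[0,1]^N$ or the standard Gaussian measure on $\R^N$.

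\paragraph{Symmetry group.}
Except for homogeneous Gaussian fields, $G$ is a group of permutations of the coordinates, and $m$ is the size of its smallest orbit. We call $G$ a \emph{translation group} if it is abelian and acts freely on the coordinates. In that case $|G|=m$.

\paragraph{Cost functional.}
The cost $W$ is Borel and $G$-invariant. For a target level $w$ we write
\[
C=\{x:W(S_x)\le w\},\qquad f=\one_C,\qquad a=\nu(C)>0 .
\]
The \emph{cell} $C$ can be any invariant Borel set. A \emph{query} is one evaluation of $f$ at a point chosen by the algorithm.

A randomized algorithm achieves \emph{$\delta$-descent within radius $r$} if the following holds for every cell with $a\ge\delta$. With probability at least $1-\delta$, over the input and its own randomness, it returns a point of $C$ at distance at most $r$ from $X$.

\paragraph{Notational conventions.}
The letters $K$ and $c$ denote positive constants that depend only on their subscripts and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $\T=\R/\Z$.

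\paragraph{Standard inequalities.}
We use four known facts.
\begin{itemize}
\item[(F1)] Let $\xi$ be standard Gaussian and $T_\rho h(x)=\E h(\rho x+\sqrt{1-\rho^2}\,\xi)$. If $1<s\le r$ and $\rho^2(r-1)\le s-1$, then $\|T_\rho h\|_{L^r}\le\|h\|_{L^s}$~\cite{nelson}.

\item[(F2)] Let $\mu_t$ be the law on $\T$ with Fourier coefficients $e^{-t|k|^{1/2}}$, represented on $[-\frac12,\frac12]$. Let $P_t$ be convolution with $\mu_t^{\otimes N}$. There is $c_0\in(0,1)$ such that, for $0<t\le1$,
\[
\int|u|\,d\mu_t(u)\le Kt,\qquad \|P_th\|_{L^{2+c_0t}}\le\|h\|_{L^2}.
\]
The first bound follows from the tail estimate $Kt\,u^{-1/2}$ for the symmetric $\frac12$-stable law. For the second, the embedding $H^{1/4}(\T)\subset L^4(\T)$ and the spectral gap give a logarithmic Sobolev inequality. Gross's theorem turns it into hypercontractivity, which tensorizes~\cite{gross,bgl}.

\item[(F3)] If $0\le h\le1$ and $u=\E h(\xi)$, then $|\E[h(\xi)\xi]|\le u\sqrt{2\log(1/u)}$. This follows from Jensen's inequality for $e^{\langle\lambda,\xi\rangle}$ under the density $h/u$.

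\item[(F4)] Suppose that a martingale starts at $0$, has increments bounded by $b$, and has total conditional variance at most $v$. Then its final value exceeds $u$ in modulus with probability at most $2\exp(-u^2/(2v+2bu))$~\cite{freedman}.
\end{itemize}

\section{Sign-test flow}

A \emph{ladder} of length $n$ for a probability measure $\nu$ is a list of $n$ randomized rules. Each rule turns a point $X$ into a \emph{probe} $Z$ and two \emph{candidates} $X^+$ and $X^-$. In the first rule $Z=X^+$. When $X$ has law $\nu$, we require that both candidates have law $\nu$. We also require that for every bounded Borel $f$ there are functions
\[
F_0=f,\quad F_1,\ \dots,\ F_{n-1},\quad F_n=\int f\,d\nu
\]
such that rule $j$ satisfies
\begin{equation}\label{eq:ladder}
\E[f(Z)\mid X^+]=F_{j-1}(X^+),\qquad \E[f(Z)\mid X^-]=F_j(X^-).
\end{equation}

The \emph{sign-test flow} starts at $X_0=X$ and repeats the following round with fresh randomness.
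\begin{enumerate}
\item Choose $j\in\{1,\dots,n\}$ uniformly and apply rule $j$ to the current point.
\item Query the probe. Move to $X^+$ if $Z\in C$, and to $X^-$ otherwise.
\item Stop if $j=1$ and $Z\in C$.
\end{enumerate}
Let $X_k$ be the position after $k$ rounds, let $T$ be the number of rounds, and put $Y=X_T$. For $n=1$ this is rejection sampling.

\subsection{Law of the flow}

\begin{lemma}[Exactness]\label{lem:exact}
For every $k\ge0$,
\begin{align*}
\PP(T>k,\ X_k\in dy)&=(1-a/n)^k\,\nu(dy),\\
\PP(T=k+1,\ Y\in dy)&=(1-a/n)^k\,\frac{f(y)}n\,\nu(dy).
\end{align*}
Hence $\E T=n/a$, and $Y$ has law $\nu(\cdot\mid C)$ and is independent of $T$. For every $h\ge0$,
\begin{equation}\label{eq:occupation}
\boxed{\ \E\sum_{k=0}^{T-1}h(X_k)=\frac na\int h\,d\nu .\ }
\end{equation}
\end{lemma}

\begin{proof}
Start one round from $\nu$. By~\eqref{eq:ladder}, the new position has density
\[
\frac1n\sum_{j=1}^n\bigl(F_{j-1}+1-F_j\bigr)=1+\frac{f-a}n
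\]
with respect to $\nu$. The stopping event contributes $f/n$. The remainder is the constant $1-a/n$, so the claims follow by induction.
\end{proof}

\subsection{Ladder (a): Gaussian signals}
\label{sec:ladder-a}

Let $\eta=\pi/(4n)$ and $\theta_j=(2j-1)\eta$. Rule $j$ draws a standard Gaussian vector $\xi$ and sets
\[
Z=X\cos\theta_j+\xi\sin\theta_j,\qquad X^\pm=X\cos\eta\pm\xi\sin\eta .
\]
The correlation between $Z$ and $X^\pm$ is $\cos(\theta_j\mp\eta)$. Thus~\eqref{eq:ladder} holds with $F_j=T_{\cos2j\eta}f$.

\subsection{Ladder (b): bounded signals}
\label{sec:ladder-b}

Here $\nu$ is Haar measure on $\T^N$. The cube will be reduced to this case by folding. Fix integers $J\ge1$ and $n_*\ge J$. For $0\le\ell\le J$ put
\[
t_\ell=2^{\ell-J},\qquad n_\ell=\lceil n_*t_\ell^{1/4}\rceil,\qquad n=\sum_\ell n_\ell\le Kn_* .
\]
Draw independent vectors $\xi^0,\dots,\xi^J\in[-\frac12,\frac12]^N$. The vector $\xi^\ell$ has law $\mu_{t_\ell}^{\otimes N}$ for $\ell<J$, and $\xi^J$ is uniform. Let $\tilde\xi^0,\dots,\tilde\xi^J$ be independent copies.

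The rules are indexed, in lexicographic order, by the pairs $(\ell,j)$ with $1\le j\le n_\ell$. Rule $(\ell,j)$ sets
\begin{gather*}
s=\frac{\xi^\ell}{2n_\ell},\qquad \omega=\sum_{\ell'\ne\ell}\frac{\tilde\xi^{\ell'}}{2n_{\ell'}},\\
X^\pm=X+\omega\pm s,\qquad Z=X+\omega+\xi^0+\dots+\xi^{\ell-1}+(2j-1)s .
\end{gather*}
If $X$ is uniform, each candidate is uniform and independent of the drawn vectors. So~\eqref{eq:ladder} holds with
\[
F_{\ell,j}(y)=\E f\bigl(y+\xi^0+\dots+\xi^{\ell-1}+j\xi^\ell/n_\ell\bigr).
\]
Indeed $F_{0,0}=f$, $F_{\ell,n_\ell}=F_{\ell+1,0}$ and $F_{J,n_J}=a$.

The term $\omega$ ensures that $\omega+s$ and $\omega-s$ have one and the same law $\lambda$ in every rule. This law is a product measure on $\R^N$ with symmetric coordinates. Summing geometric series and using (F2), each coordinate is bounded by $b$ and has variance at most $v$, where
\begin{equation}\label{eq:bv}
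b=\frac{K}{n_*t_0^{1/4}},\qquad v=\frac K{n_*^2}.
\end{equation}

\subsection{Equivariant fields are spread out}

For permutation groups, symmetry enters the upper bounds only through the next lemma.

\begin{lemma}\label{lem:spread}
Let $U$ be an $\R^N$-valued field with $|U|\le1$ and $U(gx)=gU(x)$ for all $g\in G$. Let $P$ be a contraction from $L^2(\nu)$ to $L^r(\nu)$, with $2\le r\le3$, applied to each component. Then
\[
\E\|PU\|_r\le m^{-(r-2)/6}.
\]
\end{lemma}

\begin{proof}
The numbers $\|U_i\|_{L^2}^2$ have sum at most $1$ and are constant on orbits. So each is at most $1/m$, and
\[
\E\|PU\|_r^r\le\sum_i\|U_i\|_{L^2}^r\le m^{-(r-2)/2}.
\]
Now apply Jensen's inequality and $r\le3$.
\end{proof}

\section{Symmetry-Breaking Descent Theorems}

\subsection{Dimension-free descent}

\begin{theorem}[Descent for every invariant cost]\label{thm:cube}
For every $\delta\in(0,\frac12)$ there is a constant $K_\delta$ with the following property. Let $\nu$ be uniform on $[0,1]^N$, let $0<\eps\le\frac12$, and suppose that
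\[
\log m\ \ge\ \frac{K_\delta}{\eps}\log\frac1\eps .
\]
Then an algorithm that depends only on $N$, $\eps$ and $\delta$ achieves $\delta$-descent within $\ell_\infty$ radius $\eps$, using at most
\[
\boxed{\ \frac{K_\delta}{\eps^2}\log\frac1\eps\ \text{ queries.}\ }
\]
\end{theorem}

\begin{proof}[Proof sketch]
Run the flow with ladder (b), taking $t_0$ of order $\eps$. Clip each coordinate of the total displacement at $\eps/6$. Then test a bounded number of small random perturbations of the clipped point.

The first segment of the path contributes $O(t_0)$ to the drift. Each later segment is smoothed by the one before it, so Lemma~\ref{lem:spread} bounds its contribution. A coordinate is therefore clipped only when its noise is unusually large.

By Lemma~\ref{lem:exact}, the time reversal of the flow is a Markov chain whose steps have bounded density with respect to $\lambda$. The bias of a step cannot be concentrated on the coordinates where the later noise happens to be large. Hence clipping acts on $Y$ almost like independent sparse noise. Such noise barely changes the chance that a small random perturbation of $Y$ lies in $C$.
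\end{proof}

The full proof is in Appendix~\ref{app:cube}.

\begin{remark}[Other input laws]
If the input has density at most $B$ with respect to $\nu$, the same algorithm fails with probability at most $B\delta$. The theorem also applies to signals produced from uniform noise by any equivariant generator that is Lipschitz from $\ell_\infty$ to the chosen signal norm. One runs the algorithm on the noise.
\end{remark}

\subsection{Gaussian descent}

\begin{theorem}[Gaussian signals]\label{thm:gauss}
Let $\nu$ be standard Gaussian, $L=\log(e/a)$ and $n\ge1/a$. The flow with ladder \emph{(a)} makes $n/a$ queries on average and returns $Y\sim\nu(\cdot\mid C)$. For every norm on $\R^N$,
\[
\E\|Y-X\|\le K\,\frac{\E\|X\|}{\sqrt{an}}+D,
\]
where $D$ may be chosen as follows.
\begin{itemize}
\item[(i)] In all cases, $D=K\sigma\sqrt L$, where $\sigma=\max_{|h|=1}\|h\|$.
\item[(ii)] For a permutation group and the $\ell_p$ norm with $2<p\le\infty$,
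\[
D=\frac{K_pL}{\sqrt{L+\log m}}.
\]
\item[(iii)] Consider a homogeneous Gaussian field and the norm $\|x\|=\max_M|S_x|$. Suppose that $|\E S(z)S(z')|\le\kappa$ whenever $\operatorname{dist}(z,z')\ge\tau$, where $0<\tau\le\frac12$. Then
\[
D=K_M\Bigl(\frac L{\sqrt{\log(1/\tau)}}+\frac{\sqrt\kappa}a\Bigr).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}.

\begin{remark}[Query counts]
Let $a$ be fixed. By (i), the radius $O(\sigma)$ is reached with $O((\E\|X\|/\sigma)^2)$ queries, which is the Dvoretzky dimension of the norm. By (ii), the $\ell_\infty$ radius $O(1/\sqrt{\log N})$ is reached with $O(\log^2N)$ queries for any transitive group. In (iii), suppose that $\kappa\le1/\log(1/\tau)$ and $\E\max|S|=O(\sqrt{\log(1/\tau)})$. Then $O(\log^2(1/\tau))$ queries give a smooth deformation of height $O(1/\sqrt{\log(1/\tau)})$.
\end{remark}

\subsection{Optimality}

\begin{theorem}[Lower bounds]\label{thm:lower}
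There are absolute constants $c,\delta_0>0$ with the following property. Let $G$ be a translation group, $2\le p\le\infty$ and $\delta\le\delta_0$. Suppose that an algorithm, which may know $G$, achieves $\delta$-descent within $\ell_p$ radius $r$ using at most $q$ queries, where $q\ge1$. Then:
\begin{itemize}
\item[(i)] for both input laws, $r\ge cN^{1/p}/\sqrt q$;
\item[(ii)] for the uniform law, $r\ge c/\log2m$;
\item[(iii)] for the Gaussian law, $r\ge c/\sqrt{\log2m}$, and $r\ge c$ if $p=2$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. With $p=\infty$, parts (i) and (ii) show that descent within radius $\eps$ requires $q\gtrsim\eps^{-2}$ and $\log2m\gtrsim\eps^{-1}$. Both bounds in Theorem~\ref{thm:cube} are therefore optimal up to $\log(1/\eps)$.

\begin{corollary}[Exact Gaussian trade-off]\label{cor:exact}
Let $\nu$ be Gaussian, let $G$ be a translation group, and let $\delta\le\delta_0$ and $q\ge4\delta^{-3}$. Let $r_p(q)$ be the infimum of the $\ell_p$ radii within which $q$ queries achieve $\delta$-descent. Up to constants depending only on $p$ and $\delta$,
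\[
\boxed{\ r_2(q)\asymp\sqrt{\frac Nq}+1,\qquad
r_p(q)\asymp\frac{N^{1/p}}{\sqrt q}+\frac1{\sqrt{\log2m}}\quad(2<p<\infty).\ }
\]
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, apply Theorem~\ref{thm:gauss} with $n=\lfloor\delta^2q/2\rfloor$ and use $\E\|X\|_p\le K_pN^{1/p}$. By Markov's inequality, $\PP(T>q)\le\delta/2$. Likewise, the distance exceeds $2/\delta$ times its mean with probability at most $\delta/2$.
\end{proof}

\begin{remark}[Deformations chosen without the cost]
The proof of Theorem~\ref{thm:lower}(i) only counts possible outputs. It shows that a list of $\eps$-small deformations computed from the signal and the group alone, as in the purely geometric variant of~\cite{osipov}, needs at least $c\exp(c/\eps^2)$ entries to work for all invariant costs. Feedback from the sign tests gives an exponential saving.
\end{remark}

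\section{Conclusion}

Invariance under a group with large orbits is enough to make an arbitrary black-box cost decrease under a small deformation of a typical signal. For bounded parameters, the number of sign tests needed depends on the tolerance but not on the resolution. The gain depends on the norm. For Gaussian signals and translation groups it is absent in $\ell_2$ and present in every $\ell_p$ with $p>2$.

The results have three limitations. The input law must be known and generated from independent parameters. Most probes lie far from the input, although the output is close to it. Finally, the two factors $\log(1/\eps)$ in Theorem~\ref{thm:cube} are not matched by our lower bounds.

\paragraph{Future work.}
It remains to decide whether these two factors are needed. It would also be useful to construct ladders with short steps for dependent signals, such as Gibbs fields that satisfy a logarithmic Sobolev inequality.

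\begin{thebibliography}{99}
\bibitem{osipov} M. Osipov, Symmetry-breaking descent for invariant cost functionals, arXiv preprint, 2025.
\bibitem{kkl} J. Kahn, G. Kalai, N. Linial, The influence of variables on Boolean functions, FOCS 1988.
\bibitem{bkkkl} J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, N. Linial, The influence of variables in product spaces, Israel J. Math. 77 (1992).
\bibitem{fk} E. Friedgut, G. Kalai, Every monotone graph property has a sharp threshold, Proc. Amer. Math. Soc. 124 (1996).
\bibitem{kms} N. Keller, E. Mossel, A. Sen, Geometric influences, Ann. Probab. 40 (2012).
\bibitem{austin} T. Austin, On the failure of concentration for the $\ell^\infty$-ball, Israel J. Math. 211 (2016).
\bibitem{chatterjee} S. Chatterjee, \emph{Superconcentration and Related Topics}, Springer, 2014.
\bibitem{mm} S. Mahloujifar, M. Mahmoody, Can adversarially robust learning leverage computational hardness?, ALT 2019.
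\bibitem{emm} O. Etesami, S. Mahloujifar, M. Mahmoody, Computational concentration of measure: optimal bounds, reductions, and more, SODA 2020; arXiv:1907.05401.
\bibitem{bemn} S. Beigi, O. Etesami, M. Mahmoody, A. Najafi, New algorithmic directions in optimal transport and applications for product spaces, arXiv preprint, 2025.
\bibitem{fawzi} A. Fawzi, H. Fawzi, O. Fawzi, Adversarial vulnerability for any classifier, NeurIPS 2018.
\bibitem{shafahi} A. Shafahi, W. R. Huang, C. Studer, S. Feizi, T. Goldstein, Are adversarial examples inevitable?, ICLR 2019.
\bibitem{singla} V. Singla, S. Ge, R. Basri, D. Jacobs, Shift invariance can reduce adversarial robustness, NeurIPS 2021.
\bibitem{dm} A. Daniely, I. Mehalel, Most convolutional networks suffer from small adversarial perturbations, arXiv:2602.03415.
\bibitem{hsj} J. Chen, M. I. Jordan, M. J. Wainwright, HopSkipJumpAttack: a query-efficient decision-based attack, IEEE Symposium on Security and Privacy, 2020.
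\bibitem{pisier} G. Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{ess} I. Murray, R. P. Adams, D. J. C. MacKay, Elliptical slice sampling, AISTATS 2010.
\bibitem{wits} H. S. Witsenhausen, On sequences of pairs of dependent random variables, SIAM J. Appl. Math. 28 (1975).
\bibitem{nelson} E. Nelson, The free Markoff field, J. Funct. Anal. 12 (1973).
\bibitem{gross} L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. 97 (1975).
\bibitem{bgl} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{freedman} D. A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975).
\end{thebibliography}

\appendix

\section{Appendix: Proof of Theorem~\ref{thm:cube}}
\label{app:cube}

We assume $a\ge\delta$ and bound the failure probability by $6\delta$. The theorem follows on replacing $\delta$ by $\delta/6$.

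The folding map $u\mapsto2\operatorname{dist}(u,\Z)$ from $\T$ to $[0,1]$ is $2$-Lipschitz and sends Haar measure to the uniform measure. Lift each input coordinate $x_i$ to $\pm x_i/2$ with an independent fair sign, and pull $C$ back to $\T^N$. The lifted input is uniform and the lifted cell is invariant. It is therefore enough to achieve radius $3A$ on $\T^N$, where
\[
A=\eps/6 .
\]

Run the flow with ladder (b). Let $\zeta_k=\omega\pm s\in\R^N$ be its $k$th step, and let $V(x)$ be the mean step from the point $x$. Both $\omega+s$ and $\omega-s$ have law $\lambda$. So from any point the step has density at most $2$ with respect to $\lambda$.

\subsection{The drift}

Since $\omega$ and $s$ are centered, $V(x)=2\E[f(Z)s]$. Hence
\[
nV=\sum_{\ell=0}^JU^\ell,\qquad
U^\ell(x)=\frac1{n_\ell}\sum_{j=1}^{n_\ell}\E\bigl[f(Z)\,\xi^\ell\mid X=x,\ \text{rule }(\ell,j)\bigr].
\]
By (F2), $\|U^0\|_\infty\le Kt_0$.

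For $\ell\ge1$ we have $U^\ell=P_{t_{\ell-1}}\tilde U^\ell$, where $\tilde U^\ell$ is defined by omitting $\xi^{\ell-1}$ from the probe. This field is equivariant. The coordinates of $\xi^\ell$ are orthogonal and have variance at most $1$, so Bessel's inequality gives $|\tilde U^\ell|\le1$. By (F2) and Lemma~\ref{lem:spread},
\[
\E\|U^\ell\|_\infty\le m^{-c_0t_{\ell-1}/6}.
\]
Suppose that
\begin{equation}\label{eq:mcond}
m^{-c_0t_0/6}\le t_0 .
\end{equation}
Then these bounds have sum at most $\sum_{\ell\ge1}t_0^{2^{\ell-1}}\le2t_0$. By~\eqref{eq:occupation}, there is an absolute constant $K_1\ge1$ such that
\[
\E\sum_{k=0}^{T-1}\|V(X_k)\|_\infty\le K_1t_0/\delta .
\]

Choose the least $J$ for which $t_0=2^{-J}\le\delta^2A/(4K_1)$. Then $t_0\ge c_\delta\eps$, so the hypothesis on $m$ implies~\eqref{eq:mcond}. For $0\le k\le T$ define the event
\[
E_k=\Bigl\{\sum_{j=k}^{T-1}\|V(X_j)\|_\infty\le A/4\Bigr\}.
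\]
These events increase with $k$, and $E_T$ always holds. Put $T_0=\lceil n\delta^{-2}\rceil$. Markov's inequality gives
\begin{equation}\label{eq:bad}
\PP(E_0^c)\le\delta,\qquad\PP(T>T_0)\le\delta .
\end{equation}
The algorithm gives up after $T_0$ rounds. For the analysis we let the flow run until it stops.

\subsection{The noise in one coordinate}

Take $n_*=\lceil B\eps^{-2}\log(1/\eps)\rceil$, where $B$ depends only on $\delta$ and is chosen below. By~\eqref{eq:bv}, $T_0v+bA\le K_\delta/n_*$, with $K_\delta$ independent of $B$. So (F4) gives a number
\[
0<\vartheta\le2\exp(-c_\delta\eps^2n_*)\le2\eps^{c_\delta B}
\]
with the following two properties, for every coordinate $i$.
\begin{itemize}
\item[(N1)] The $i$th coordinate of a sum of at most $T_0$ independent vectors of law $\lambda$ exceeds $A/4$ in modulus with probability at most $\vartheta$.
\item[(N2)] Let $k<T_0$. Given the history of the flow up to round $k$, on the event $\{T>k\}$ the martingale sum
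\[
\sum_{j=k+1}^{\min(T,T_0)}\bigl(\zeta_{j,i}-V_i(X_{j-1})\bigr)
\]
exceeds $A/4$ in modulus with probability at most $\vartheta$.
\end{itemize}
For (N2), the increments are bounded by $2b$, and their conditional variances are at most $2v$ by the density bound.

We have $T_0\le K_\delta B\eps^{-3}$ and $\eps\le\frac12$. Thus a large $B$ ensures $n_*\ge J$ and $b\le A/4$. It also makes both $T_0\sqrt\vartheta$ and $\vartheta/A^2$ smaller than any prescribed positive function of $\delta$, uniformly in $\eps$.

\subsection{Clipping and time reversal}

Let $\operatorname{clip}$ be the coordinatewise projection of $\R^N$ onto $[-A,A]^N$, and put $R(u)=\operatorname{clip}(u)-u$. Write $\Sigma_k=\sum_{j=k+1}^T\zeta_j$. The algorithm computes
\[
Y'=X+\operatorname{clip}(\Sigma_0)=Y+R(\Sigma_0).
\]
Let $\zeta^\circ_1,\zeta^\circ_2,\dots$ be independent vectors of law $\lambda$, independent of the flow, and put $\Sigma^\circ=\sum_{j\le T}\zeta_j^\circ$.

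\begin{lemma}[Clipping acts like independent noise]\label{lem:trim}
For every Borel function $\psi:\T^N\to[0,1]$,
\[
\E\bigl[\psi(Y')\,\one_{E_0}\one_{T\le T_0}\bigr]
\le\E\bigl[\psi(Y+R(\Sigma^\circ))\,\one_{T\le T_0}\bigr]+4T_0\sqrt\vartheta .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The reversed flow.}
Let $g(y,\zeta)\,\lambda(d\zeta)$ be the probability that a round started at $y-\zeta$ makes the step $\zeta$ and does not stop. Then $0\le g\le2$. Lemma~\ref{lem:exact} gives
\[
\int g(y,\zeta)\,\lambda(d\zeta)=1-a/n\quad\text{for almost every }y .
\]
For a round that stops, the corresponding density is $f(y)/n$.

Haar measure is translation invariant, so we may describe a path by its steps and its end point. On $\{T=t\}$ the law of the path is then
\[
\frac{f(y)}n\,\nu(dy)\,\lambda(d\zeta_t)\prod_{k=1}^{t-1}g(x_k,\zeta_k)\,\lambda(d\zeta_k),
\qquad x_k=y-\sum_{j>k}\zeta_j .
\]
Let $\mathcal G_k$ be generated by $T$, $Y$ and the steps $\zeta_j$ with $j>k$. It determines $X_k$, $\Sigma_k$ and $E_k$. Integrating out $\zeta_1,\dots,\zeta_{k-1}$, in this order, produces only constant factors. So for $k<T$, the conditional law of $\zeta_k$ given $\mathcal G_k$ is
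\[
\bigl(1+\beta(X_k,\zeta)\bigr)\lambda(d\zeta),\qquad 1+\beta=\frac g{1-a/n}\le4 .
\]
Here we used $n\ge2$. In particular $\int\beta\,d\lambda=0$ and $\int\beta^2d\lambda\le3$. For $k=T$ the conditional law is $\lambda$.

\smallskip
\textbf{Step 2: Replacement.}
For $0\le k\le T$ put
\[
\psi_k=\psi\Bigl(Y+R\Bigl(\Sigma_k+\sum_{j\le k}\zeta^\circ_j\Bigr)\Bigr).
\]
Then $\psi_0=\psi(Y')$ and $\psi_T=\psi(Y+R(\Sigma^\circ))$. Since $\psi\ge0$ and $E_{k-1}\subset E_k$,
\[
\psi_0\one_{E_0}-\psi_T\le\sum_{k=1}^T\one_{E_k}(\psi_{k-1}-\psi_k).
\]
The term $k=T$ has conditional mean zero. Let $\Omega_k=E_k\cap\{k<T\le T_0\}$. On this event, Step 1 gives
\[
\E[\psi_{k-1}-\psi_k\mid\mathcal G_k]=\int\beta(X_k,\zeta)\,\Psi(\zeta)\,\lambda(d\zeta),
\]
where $\Psi(\zeta)=\E[\psi_k\mid\mathcal G_k,\ \zeta_k^\circ=\zeta]$. It remains to show that this integral has expectation at most $4\sqrt\vartheta$ on $\Omega_k$.

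\smallskip
\textbf{Step 3: $\Psi$ depends mainly on the large coordinates.}
Condition on $\mathcal G_k$, and let
\[
O=\{i:|\Sigma_{k,i}|>A/2\}.
\]
Let $R_i$ be the $i$th coordinate of $R(\Sigma_k+\sum_{j\le k}\zeta_j^\circ)$. The pairs $(\zeta^\circ_{k,i},R_i)$ are independent for different $i$. Define
\[
\mathcal K_ih=\E[h(R_i)\mid\zeta^\circ_{k,i}].
\]
This operator is a contraction between the corresponding $L^2$ spaces. It fixes constants and preserves means.

Let $i\notin O$. By (N1) and $b\le A/4$, we have $R_i=0$ with probability at least $1-\vartheta$, whatever the value $u$ of $\zeta^\circ_{k,i}$. So the conditional law of $R_i$ has the form $(1-\vartheta)\delta_{\{0\}}+\vartheta\pi_u$, where $\delta_{\{0\}}$ is the point mass at $0$ and $\pi_u$ is a probability measure. For centered $h$ it follows that
\[
\|\mathcal K_ih\|_{L^2}^2=\vartheta^2\operatorname{Var}_u\Bigl(\int h\,d\pi_u\Bigr)
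\le\vartheta^2\,\E_u\int h^2d\pi_u\le\vartheta\,\E h(R_i)^2 .
\]

Recall the orthogonal decomposition $h=\sum_Ih_I$ on a product space. Here $I$ runs over the subsets of $\{1,\dots,N\}$, and $h_I$ depends only on the coordinates in $I$ and is centered in each of them. The function $\Psi$ is the image under $\bigotimes_i\mathcal K_i$ of a function bounded by $1$. This operator respects the decomposition. Its norm on the component $I$ is at most $\sqrt\vartheta$ whenever $I\not\subset O$. Therefore
\[
\sum_{I\not\subset O}\|\Psi_I\|_{L^2}^2\le\vartheta .
\]
Write $\beta_I$ for the components of $\beta(X_k,\cdot)$. Since $\beta_\emptyset=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:split}
\Bigl|\int\beta\,\Psi\,d\lambda\Bigr|
\le\sqrt{3\vartheta}+\Bigl(\sum_{\emptyset\ne I\subset O}\|\beta_I\|_{L^2}^2\Bigr)^{1/2}.
\end{equation}

\smallskip
\textbf{Step 4: The bias cannot predict the large coordinates.}
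We now return to forward time. The numbers $\|\beta_I\|_{L^2}^2$ depend only on $X_k$, so they are determined by the history up to round $k$.

On $\Omega_k$, the drift after round $k$ is at most $A/4$ in every coordinate. Hence $i\in O$ implies the event described in (N2). Choose one coordinate from each nonempty $I$. Given the history, the event $\Omega_k\cap\{I\subset O\}$ then has probability at most $\vartheta$. Thus
\[
\E\Bigl[\one_{\Omega_k}\sum_{\emptyset\ne I\subset O}\|\beta_I\|_{L^2}^2\Bigr]\le3\vartheta .
\]
So the expectation of~\eqref{eq:split} on $\Omega_k$ is at most $2\sqrt{3\vartheta}\le4\sqrt\vartheta$. Summing over $k<T_0$ proves the lemma.
\end{proof}

\subsection{Returning to the cell}

Let $Q$ be convolution with the uniform law on $[-A,A]^N$, and put
\[
F=Q^2f,\qquad\gamma=\delta^2/2 .
\]
The algorithm finishes by testing $\lceil\gamma^{-1}\log(1/\delta)\rceil$ points of the form $Y'+u+u'$, with fresh independent $u,u'$ uniform on $[-A,A]^N$. It returns the first point that lies in $C$. Every such point is within $3A$ of $X$. If $F(Y')\ge\gamma$, all the tests fail with probability at most $\delta$.

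We first bound $F(Y)$ from below. Let $C'=C\cap\{F<2\gamma\}$. Then
\[
\nu(C')^2\le\|Q\one_{C'}\|_{L^2}^2=\langle\one_{C'},Q^2\one_{C'}\rangle
\le\langle\one_{C'},F\rangle\le2\gamma\,\nu(C').
\]
Since $Y\sim\nu(\cdot\mid C)$, this gives
\begin{equation}\label{eq:FY}
\PP\bigl(F(Y)<2\gamma\bigr)\le2\gamma/a\le\delta .
\end{equation}

Next, condition on a value $T\le T_0$. The point $Y$ still has law $\nu(\cdot\mid C)$, and $R^\circ=R(\Sigma^\circ)$ is independent of it. The coordinates of $R^\circ$ are independent and symmetric. By (N1), each is nonzero with probability at most $\vartheta$. If $k\in\Z^N$ has $d$ nonzero entries, then
\[
\E|e^{2\pi i\langle k,R^\circ\rangle}-1|^2\le4\vartheta d,\qquad
|\widehat Q(k)|=\prod_{k_i\ne0}\Bigl|\frac{\sin2\pi k_iA}{2\pi k_iA}\Bigr|\le e^{-cA^2d}.
\]
By Parseval's identity,
\[
\E\|F(\cdot+R^\circ)-F\|_{L^2}^2\le\sup_{d\ge0}4\vartheta d\,e^{-4cA^2d}\le K\vartheta/A^2 .
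\]
Chebyshev's inequality now gives
\begin{equation}\label{eq:FR}
\PP\bigl(|F(Y+R^\circ)-F(Y)|>\gamma,\ T\le T_0\bigr)\le\frac{K\vartheta}{\delta\gamma^2A^2}.
\end{equation}

Choose $B$ so that the right side of~\eqref{eq:FR} and the quantity $4T_0\sqrt\vartheta$ are both at most $\delta$. Apply Lemma~\ref{lem:trim} to $\psi=\one_{\{F<\gamma\}}$. Together with~\eqref{eq:FY} and~\eqref{eq:FR}, it yields
\[
\PP\bigl(F(Y')<\gamma,\ E_0,\ T\le T_0\bigr)\le3\delta .
\]
Adding~\eqref{eq:bad} and the failure probability of the final tests gives $6\delta$. The number of queries is at most
\[
T_0+\lceil\gamma^{-1}\log(1/\delta)\rceil\le K_\delta\,\eps^{-2}\log(1/\eps).
\]
This proves Theorem~\ref{thm:cube}. \qed

\section{Appendix: Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

The law of $Y$ and the mean number of queries are given by Lemma~\ref{lem:exact}.

\smallskip
\textbf{Step 1: Decomposition.}
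Write $X_k=X_{k-1}\cos\eta+\zeta_k\sin\eta$, where $\zeta_k=\pm\xi$ is the signed direction in round $k$. Its conditional mean is $V(X_{k-1})$, where
\[
V=\frac2n\sum_{j=1}^nV_{\theta_j},\qquad
V_\theta(x)=\E\bigl[f(x\cos\theta+\xi\sin\theta)\,\xi\bigr].
\]
Each $V_\theta$ is equivariant, and $|V_\theta|\le1$ by Bessel's inequality. Put $\Delta_k=\zeta_k-V(X_{k-1})$ for $k\le T$, and $\Delta_k=0$ afterwards. Then
\[
Y-X=(\cos\eta-1)\sum_{k<T}X_k+\sin\eta\sum_{k\ge1}\Delta_k+\sin\eta\sum_{k<T}V(X_k).
\]

By~\eqref{eq:occupation}, the first term has expected norm at most $\E\|X\|/(an)$. This is at most $\E\|X\|/\sqrt{an}$. The last term has expected norm at most
\begin{equation}\label{eq:drift}
\frac{2\eta}a\sum_{j=1}^n\E\|V_{\theta_j}\|\le\frac2a\int_0^{\pi/2}h(\theta)\,d\theta ,
\end{equation}
where $h$ is any nonincreasing upper bound for $\theta\mapsto\E\|V_\theta\|$.

\smallskip
\textbf{Step 2: The noise.}
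Condition on the past before a round. Let $\zeta'$ be an independent copy of $\zeta_k$, and let $e$ be an independent fair sign. The vector $e\zeta_k$ is standard Gaussian. Hence, for every convex Lipschitz function $\varphi$,
\[
\E\varphi(\Delta_k)\le\E\varphi(\zeta_k-\zeta')=\E\varphi(e\zeta_k-e\zeta')\le\E\varphi(2\xi).
\]
After the flow has stopped, the inequality between the outer terms holds by Jensen's inequality.

Consider a block of $B=\lceil n/a\rceil$ consecutive rounds, and condition on the past at its start. Replace the terms $\Delta_k$ by independent copies of $2\xi$, from the last to the first. This bounds the expected norm of their sum by $2\sqrt B\,\E\|X\|$. The flow survives $i$ blocks with probability at most $e^{-i}$. Summing over blocks, the middle term in Step 1 has expected norm at most
\[
K\eta\sqrt B\,\E\|X\|\le K\,\E\|X\|/\sqrt{an}.
\]

\smallskip
\textbf{Step 3: Part (i).}
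Apply (F3) with $u=T_{\cos\theta}f(x)$, which has mean $a$. The function $u\sqrt{\log(1/u)}$ is concave on $[0,1]$, so
\begin{equation}\label{eq:level1}
\E\|V_\theta\|\le\sigma a\sqrt{2L}.
\end{equation}
With~\eqref{eq:drift}, this proves (i).

\smallskip
\textbf{Step 4: Part (ii).}
Let $0<\theta<\pi/2$ and $\rho=\cos\theta$. Define $\theta'\in(0,\pi/2)$ by $\cos\theta'=\sqrt\rho$. We have
\[
V_\theta=\tan\theta\,\nabla T_\rho f,\qquad T_\rho=T_{\sqrt\rho}T_{\sqrt\rho},\qquad
\nabla T_{\sqrt\rho}=\sqrt\rho\,T_{\sqrt\rho}\nabla .
\]
It follows that
\begin{equation}\label{eq:factor}
V_\theta=\sqrt{1+\rho}\;T_{\sqrt\rho}V_{\theta'} .
\end{equation}
Take $r=2+(1-\rho)\min(1,p-2)$. Then $r\le p$ and $\rho(r-1)\le1$. By (F1), Lemma~\ref{lem:spread} and $1-\rho\ge\theta^2/3$,
\[
\E\|V_\theta\|_p\le\E\|V_\theta\|_r\le\sqrt2\exp(-c_p\theta^2\log m).
\]

For every $H>0$, splitting the integral at $\theta=\sqrt{L/H}$ and using $e^{-L}\le a$ gives
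\begin{equation}\label{eq:integral}
\frac1a\int_0^\infty\min\bigl(a\sqrt L,\ e^{-H\theta^2}\bigr)\,d\theta
\le\frac L{\sqrt H}+\int_0^\infty e^{-Hs^2}ds\le\frac{2L}{\sqrt H}.
\end{equation}
Here $\sigma=1$. So the drift is at most $K_p\min(\sqrt L,\,L/\sqrt{\log m})$, which proves (ii).

\smallskip
\textbf{Step 5: Part (iii).}
Fix $\theta$. Choose measurably a point $z_0(x)\in M$ and a sign $e_0(x)$ such that
\[
e_0(x)\langle V_\theta(x),k_{z_0(x)}\rangle=\|V_\theta(x)\| .
\]
Let $x$ be standard Gaussian, and let $g$ be an independent Haar element of $G$. Put $z=g^{-1}z_0(gx)$. Since $gx$ is independent of $g$, the point $z$ has the normalized volume $\mu$ as its law. Define
\[
u(x)=\E_g\bigl[e_0(gx)\,k_z\bigr].
\]
Equivariance gives $\langle V_\theta(x),u(x)\rangle=\|V_\theta(x)\|$.

Let $x'$ be a $\rho$-correlated copy of $x$. Construct $z'$ from $x'$ with an independent Haar element. By~\eqref{eq:factor} and the Cauchy--Schwarz inequality,
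\[
(\E\|V_\theta\|)^2\le2\,\E|T_{\sqrt\rho}u|^2=2\,\E\langle u(x),u(x')\rangle
\le2\kappa+2\,\PP\bigl(\operatorname{dist}(z,z')<\tau\bigr).
\]

Let $B_i$ be the balls of radius $2\tau$ around a maximal $\tau$-separated subset of $M$. Any two points at distance less than $\tau$ lie in a common $B_i$. Also $\sum_i\mu(B_i)\le K_M$ and $\mu(B_i)\le K_M\tau$. Put $h_i(x)=\PP(z\in B_i\mid x)$. By (F1),
\[
\PP\bigl(\operatorname{dist}(z,z')<\tau\bigr)\le\sum_i\|T_{\sqrt\rho}h_i\|_{L^2}^2
\le\sum_i\mu(B_i)^{2/(1+\rho)}\le K_M\,\tau^{(1-\rho)/2}.
\]
Thus $\E\|V_\theta\|\le\sqrt{2\kappa}+K_M\exp(-c\,\theta^2\log(1/\tau))$. Again $\sigma=1$. Combining this bound with~\eqref{eq:drift}, \eqref{eq:level1} and~\eqref{eq:integral} proves (iii). \qed

\section{Appendix: Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{The number of queries}

Center and rescale the coordinates so that they have variance $1$. This changes distances by an absolute factor. Identify each orbit of coordinates with $G$ and apply the unitary Fourier transform of $G$. Let $\Phi(x)\in\R^N$ be the vector of moduli of the resulting coefficients. The map $\Phi$ is invariant, and it is $1$-Lipschitz for the Euclidean norm.

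Let $\hat x$ be one Fourier coefficient of $X$. Then
\[
\E|\hat x|^2=1,\qquad\E|\hat x|^4=2+|\E\hat x^2|^2+\kappa_4/m ,
\]
where the fourth cumulant $\kappa_4$ is $0$ or $-6/5$. For a real character, $\E\hat x^2=1$. A non-real character exists only if $m\ge3$. In both cases $\operatorname{Var}|\hat x|^2\ge3/5$.

Let $X'$ be an independent copy of $X$, with corresponding coefficient $\hat x'$. Then
\[
\tfrac65\le\E\bigl(|\hat x|^2-|\hat x'|^2\bigr)^2
\le\Bigl(\E(|\hat x|-|\hat x'|)^2\Bigr)^{1/2}\Bigl(\E(|\hat x|+|\hat x'|)^6\Bigr)^{1/2}.
\]
The sixth moment is bounded by an absolute constant, since the coordinates are independent and subgaussian. Hence
\[
\E|\Phi(X)-\Phi(X')|^2\ge cN,\qquad\E|\Phi(X)-\Phi(X')|^4\le\E|X-X'|^4\le KN^2 .
\]

Let $\Gamma$ be an independent standard Gaussian vector, and consider the random invariant cost $W_\Gamma=\langle\Gamma,\Phi\rangle$. By the Paley--Zygmund inequality, there is an absolute constant $c_1\in(0,1)$ such that
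\[
\PP\bigl(|W_\Gamma(X)-W_\Gamma(X')|\ge2c_1\sqrt N\bigr)\ge c_1 .
\]
Let $w_\Gamma$ be the midpoint of the set of medians of $W_\Gamma$. The cell $C_\Gamma=\{W_\Gamma\le w_\Gamma\}$ has measure at least $\frac12$. The triangle inequality and the symmetry $\Gamma\mapsto-\Gamma$ give
\begin{equation}\label{eq:far}
\PP\bigl(W_\Gamma(X)\ge w_\Gamma+c_1\sqrt N\bigr)\ge c_1/4 .
\end{equation}

Fix $X$ and the random seed of the algorithm. There are then at most $2^q$ possible outputs, and this list does not depend on $\Gamma$. An output $y$ with $\|y-X\|_p\le r$ satisfies
\[
|\Phi(X)-\Phi(y)|\le N^{1/2-1/p}\,r .
\]
Success on the event in~\eqref{eq:far} requires $\langle\Gamma,\Phi(X)-\Phi(y)\rangle\ge c_1\sqrt N$ for some such $y$. Set $\delta_0=c_1/8$. A union bound gives
\[
\frac{c_1}8\le2^q\exp\Bigl(-\frac{c_1^2N^{2/p}}{2r^2}\Bigr).
\]
This proves (i).

\subsection{The size of the orbits}

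In each remaining case we construct a cell of measure at least $\frac14$ from which half of the inputs are far. This suffices because $\delta_0<\frac14$. Recall also that $\|\cdot\|_p\ge\|\cdot\|_\infty$.

\smallskip
\emph{Uniform law.}
We use a version of the tribes function. Let $k=\lceil\log_22m\rceil\le m$, and let $I$ be a set of $k$ coordinates. The cost
\[
W(x)=\min_{g\in G}\max_{i\in gI}x_i
\]
is invariant and $1$-Lipschitz in $\ell_\infty$. Its distribution function $h$ is continuous and satisfies $h(u)\le mu^k$. So a median $u_0$ is at least $\frac12$.

Condition on the set $\{i:X_i\le u_0\}$. If it contains a translate of $I$, fix one such translate. Its $k$ coordinates are then independent and uniform on $[0,u_0]$. Hence $h(su_0)\ge s^kh(u_0)$ for $0<s<1$.

Take $s=1-1/(2k)$. The cell $\{W\le su_0\}$ has measure at least $\frac14$. Half of the inputs are at distance at least $u_0/(2k)\ge1/(4k)$ from it. This proves (ii).

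\smallskip
\emph{Gaussian law.}
Let $W$ be the maximum of the coordinates in one orbit. Let $\varphi$ be the standard normal density and $\mathcal N$ its distribution function. Put $h(u)=\PP(W>u)=1-\mathcal N(u)^m$. Since $1-\mathcal N^m\ge m(1-\mathcal N)\mathcal N^{m-1}$, for $u\ge0$ we have
\[
-(\log h)'(u)\le\frac{\varphi(u)}{1-\mathcal N(u)}\le1+u .
\]
Define $u_0$ and $u_1$ by $h(u_0)=\frac12$ and $h(u_1)=\frac14$. Then $0\le u_0<u_1\le\sqrt{2\log4m}$, so
\[
u_1-u_0\ge\frac{\log2}{1+\sqrt{2\log4m}} .
\]
Half of the inputs are at least this far from the cell $\{-W\le-u_1\}$.

For $p=2$, use the invariant cost $|x|$. Its density is bounded by an absolute constant, so its median exceeds its lower quartile by at least an absolute constant. This proves (iii). \qed

\end{document}
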